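\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{{\bf E}}
\def\K{{\bf K}}
\def\M{{\mathfrak M}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\Ai{{\rm Ai}}
\def\adj{\mathop{\rm adj}\nolimits}
\def\Tr{\mathop{\rm Tr}\nolimits}
\def\ep{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\qed}{\hfill\rule[-2pt]{3pt}{6pt}\medskip}

\title{\bf When is an interacting Brownian motion determinantal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ be a determinantal random point field on $\R^d$ whose kernel is smooth, Hermitian, positive on the diagonal and of rank at least two. We ask when the diffusion given by the Dirichlet form of $\mu$ has determinantal space-time correlation functions. For $d\ge2$ we prove that it never does, whatever the space-time kernel. In particular, the Ginibre interacting Brownian motion is not determinantal. For $d=1$ we prove that a space-time kernel which extends that of $\mu$ and is smooth off the diagonal must be, up to gauge and transposition, a fundamental solution of a heat equation with a potential. If it also defines locally uniformly bounded operators, and the corresponding Schr\"odinger operator is essentially self-adjoint, then $\mu$ is a ground state of free fermions. Under these three conditions the only translation invariant example is the sine field, and the only examples with an integrable kernel of infinite rank are the sine and Airy fields.
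\end{abstract}

\section{Introduction.}

Under the bulk and the soft edge scalings, the eigenvalues of the Gaussian unitary ensemble converge to the determinantal random point fields with kernels
\[
K_{\sin}(x,y)=\frac{\sin(x-y)}{\pi(x-y)},\qquad
K_{\Ai}(x,y)=\frac{\Ai(x)\Ai'(y)-\Ai'(x)\Ai(y)}{x-y}.
\]
Both are spectral projections $K={\bf 1}_{(-\infty,0)}(H)$ of a Schr\"odinger operator $H=-\frac12\frac{d^2}{dx^2}+V$. The potentials are $V=-1/2$ and $V=x/2$.

A stationary dynamics can be attached to either field in two ways. The first prescribes the space-time correlation functions as determinants of the extended kernel
\begin{equation}\label{ext}
\K(s,x;t,y)=\begin{cases}\bigl(e^{(t-s)H}K\bigr)(x,y),& s\le t,\\[2pt]
-\bigl(e^{(t-s)H}(1-K)\bigr)(x,y),& s>t.\end{cases}
\end{equation}
For finitely many particles this structure comes from the theorems of Karlin--McGregor \cite{KM59} and Eynard--Mehta \cite{EM98}. For the infinite systems see \cite{Spo87,PS02,KT07}. The second way starts from the field $\mu$ alone, and takes the diffusion $\Xi^\mu$ associated with its Dirichlet form \cite{Osa96,Osa13}.

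Katori and Tanemura \cite[Proposition 7.2]{KT07} showed that the two constructions give the same bilinear form on polynomials. Osada and Tanemura proved that polynomials are a core \cite{OT14}, and then that the two processes coincide for the sine, Airy and Bessel fields \cite{OT16}. Thus stochastic calculus and exact formulas apply to one and the same process.

The second construction is much more general than the first. It applies, for instance, to the Ginibre field on $\R^2=\mathbb{C}$, with kernel $\pi^{-1}\exp(z\bar w-|z|^2/2-|w|^2/2)$, and yields the Ginibre interacting Brownian motion \cite{Osa12,Osa13}. For such a field one would like to have a space-time kernel as well, not necessarily of the form \eqref{ext}. The purpose of this paper is to find out when one can exist. For smooth Hermitian $K$ of rank at least two and with positive density, we prove the following.

\medskip
\noindent(i) If $d\ge2$, there is no space-time kernel at all (Theorem \ref{th:1}). We assume neither regularity nor structure of the kernel. The result persists if the reversible drift is replaced by any adapted drift that preserves $\mu$ and satisfies a natural second moment bound.

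\smallskip
\noindent(ii) If $d=1$, a kernel extending $K$ and smooth off the diagonal must solve a heat equation in each variable, with a potential $V$ that is read off from $K$. If the kernel is also bounded as an operator and $H$ is essentially self-adjoint, then $K$ is a spectral projection of $H$ onto a lower half-line, up to one partially filled mode, and the kernel is \eqref{ext} up to gauge and transposition (Theorem \ref{th:2}).

\smallskip
\noindent(iii) Under all the conditions in (ii), the two examples of \cite{OT14} are the only ones among the translation invariant kernels and the integrable kernels of infinite rank on $\R$ (Corollary \ref{c:3} and Theorem \ref{th:4}).

\medskip
Statement (ii) is a converse of the Eynard--Mehta theorem. It is a necessary condition, and we do not prove sufficiency for general $V$. We also do not know whether the regularity conditions in (ii) can be dropped.

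Both (i) and (ii) rest on one observation. At short times the particles move like Brownian motions. This forces the heat kernel to appear in $\K$ on one side of the time diagonal, and only on that side. For $d\ge2$ we then let two nearby particles turn around each other in two time steps, and a six-point correlation function becomes negative. For the free fermion kernel \eqref{ext} this is the familiar sign problem (see \cite{Cep91}). The new point is that every kernel is locally forced into this form. We recover matrix entries from principal minors through cyclic products, up to diagonal conjugation and transposition. This is a classical device \cite{Loe86}, which we use in an asymptotic form.

\section{Preliminaries}

Let $\M$ be the configuration space over $\R^d$ with the vague topology, and let $S_r=\{|x|<r\}$. We write $\la\phi,\xi\ra=\int\phi\,d\xi$. We denote by $\xi^{[n]}$ the counting measure of the ordered $n$-tuples of distinct particles of $\xi$. The heat kernel and the semigroup of $\frac12\Delta$ are $p_t$ and $P_t$. Throughout we assume the following.

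\medskip
\noindent(A.0)\quad $K\in C^\infty(\R^d\times\R^d)$ is the kernel of a self-adjoint operator with $0\le K\le1$, and $\rho(x)=K(x,x)>0$ for all $x$.

\medskip
Let $\mu$ be the random point field with correlation functions $\rho^n=\det[K(x_i,x_j)]$. We can write $K(x,y)=\la e(x),e(y)\ra$ with a smooth map $e$ into a Hilbert space. Then $\rho^n=\|e(x_1)\wedge\dots\wedge e(x_n)\|^2$. Hence, locally uniformly and for $n\ge2$,
\begin{equation}\label{rep}
\rho^n\le C_n|x_1-x_2|^2,\qquad \rho^2(x,y)=q_x(x-y)+O(|x-y|^3),
\end{equation}
where $q_x(u)=\|e(x)\wedge\partial_ue(x)\|^2$.

A function $f$ on $\M$ is local and smooth if it depends only on the particles in some $S_r$, and $f(\sum_{i\le k}\delta_{x_i})$ is smooth for each $k$. Let $\nabla_x$ be the gradient with respect to the particle at $x$, and set
\[
\cE(f,g)=\frac12\int_\M\sum_{x\in\xi}\nabla_xf\cdot\nabla_xg\,d\mu .
\]
Let $\cD_\infty^\mu$ be the set of local smooth $f\in L^2(\mu)$ with $\cE(f,f)<\infty$. Let $\cC$ be the set of local smooth functions that are bounded, with their derivatives of order at most two, by a polynomial in some $\xi(S_r)$. It contains $\la\phi,\xi^{[n]}\ra$ for $\phi\in C_0^\infty$.

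The next lemma provides the logarithmic derivative in the sense of \cite{Osa12}; see also \cite{DFPT}. We prove it because we need the bound \eqref{en}.

\begin{lem}\label{l:21}
There is a measurable $\R^d$-valued function $b(x,\xi)$ such that, for all $n,r$ and Borel sets $A\subset S_r^n$,
\begin{equation}\label{en}
\E\int_A|b(x_1,\xi)|^2\,\xi^{[n]}(dx)\le C_{n,r}|A|,
\end{equation}
and, for $f\in\cC$, $v\in C_0^\infty(\R^d;\R^d)$ and $g\in\cD_\infty^\mu$,
\begin{equation}\label{ibp}
\E\sum_{x\in\xi}fv(x)\cdot\nabla_xg=-\E\Bigl[g\sum_{x\in\xi}\bigl\{{\rm div}_x(fv)+2fv\cdot b\bigr\}\Bigr].
\end{equation}
The form $(\cE,\cD_\infty^\mu)$ is closable. The domain of the generator $L$ of its closure contains $\cC$, and $Lf=\sum_{x\in\xi}(\frac12\Delta_xf+b\cdot\nabla_xf)$ there.
\end{lem}

\noindent{\em Proof}. On a ball $\Lambda$ write $K=\sum_l\kappa_l\varphi_l\otimes\bar\varphi_l$ with $\varphi_l$ orthonormal. This series can be differentiated termwise, since its terms come from the coordinates of $e$. By \cite[Theorem 7]{HKPV}, the Janossy densities of $\mu$ on $\Lambda$ are
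\[
j_k=\sum_{|J|=k}\pi_J|\Psi_J|^2,\qquad \Psi_J=\det[\varphi_l(x_i)]_{l\in J,\,i\le k},\qquad \pi_J=\prod_{l\in J}\kappa_l\prod_{l\notin J}(1-\kappa_l).
\]
They are smooth and bounded. Put $b_\Lambda=\nabla_{x_1}j_k/(2j_k)$ on $\{j_k>0\}$, and $b_\Lambda=0$ elsewhere. The Cauchy--Schwarz inequality gives $|b_\Lambda|^2j_k\le\sum\pi_J|\nabla_{x_1}\Psi_J|^2$. Integrate out all but $n$ variables and sum over $k$. By orthonormality, the measure in \eqref{en} with $b_\Lambda$ in place of $b$ has density at most
\[
\sum_{|J|=n}\prod_{l\in J}\kappa_l\,|\nabla_{x_1}\Psi_J|^2=\nabla_{x_1}\!\cdot\nabla_{y_1}\det[K(x_i,y_j)]\big|_{y=x}.
\]
This does not depend on $\Lambda$.

For large $\Lambda$, integration by parts in each $\Lambda^k$ gives \eqref{ibp} and $\cE(f,g)=-\E[gLf]$, both with $b_\Lambda$ in place of $b$. The sums over $x$ that multiply $g$ are bounded in $L^2(\mu)$ uniformly in $\Lambda$. By Mazur's lemma and a diagonal argument, convex combinations of the $b_\Lambda$, $\Lambda\uparrow\R^d$, converge to some $b$ a.e.\ and locally in $L^2(\xi(dx)\mu(d\xi))$. The bound and both identities pass to the limit. The fields $fv$ are total in $L^2(\xi(dx)\mu(d\xi))$, so \eqref{ibp} implies closability. \qed

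By \cite[Theorem 1]{Osa96}, closability, bounded Janossy densities and a locally finite intensity imply that the closure is a local quasi-regular Dirichlet form. We denote its semigroup by $T_t$, and the stationary reversible diffusion by $\Xi^\mu(t)$, $t\in\R$.

For an $\M$-valued process $\Xi$, the space-time correlation functions are the Lebesgue densities of the measures $\E[\Xi(t_1)^{[n_1]}\otimes\dots\otimes\Xi(t_m)^{[n_m]}]$, $t_1<\dots<t_m$. We write them as $\rho(z_1,\dots,z_n)$, where $z=(t,x)$. We call $\Xi$ {\em determinantal} if there is a complex-valued function $\K(z,z')$ such that, for every choice of the times and a.e.\ positions,
\[
\rho(z_1,\dots,z_n)=\det[\K(z_i,z_j)]_{i,j\le n}.
\]
These determinants do not change under transposition of $\K$, or under a gauge transformation $\K\mapsto h(z)\K(z,z')/h(z')$.

We call $\K$ {\em smooth} if $\K(t,x;t,y)=K(x,y)$ and $\K$ is $C^\infty$ on $\{z\ne z'\}$. We call it {\em bounded} if the operators with kernels $\K(s,\cdot\,;t,\cdot)$ are bounded on $L^2(\R^d)$, locally uniformly in $s,t$. The extended sine and Airy kernels are smooth and bounded.

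\section{Main results.}

We consider processes $\Xi(t)$, $t\ge0$, with the following property.

\medskip
\noindent(A.1)\quad $\Xi$ is progressively measurable, and each $\Xi(t)$ has law $\mu$. There is a progressively measurable field $b_t(x)$ satisfying \eqref{en} with $\xi=\Xi(t)$, uniformly in $t$, such that
\[
\la\phi,\Xi(t)^{[n]}\ra-\int_0^t\Bigl\la\tfrac12\Delta\phi+\sum_ib_s(x_i)\cdot\nabla_{x_i}\phi,\ \Xi(s)^{[n]}\Bigr\ra ds
\]
is a martingale for $n=1,2$ and $\phi\in C_0^\infty(\R^{nd})$.

\medskip
By Lemma \ref{l:21}, $\Xi^\mu$ satisfies (A.1). The condition requires neither reversibility nor the Markov property. In view of \eqref{rep}, it allows drifts of order $1/|x_i-x_j|$.

\begin{thm}\label{th:1}
Let $d\ge2$. Suppose that $K$ satisfies {\rm(A.0)} and has rank at least two. Then no process satisfying {\rm(A.1)} is determinantal. In particular, $\Xi^\mu$ is not determinantal.
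\end{thm}

The proof uses only three times and six points. Rank one has to be excluded, because a single Markov particle is determinantal in any dimension (cf.\ \cite{Bor08}).

Now let $d=1$. After a gauge transformation by a smooth phase $e^{i\theta(x)}$, we may and do assume that $\partial_yK(x,y)$ is real at $y=x$. We define $V$, up to an additive constant, and $H$ by
\begin{equation}\label{V}
V'(x)=\frac{{\rm Re}\,\partial_x(\partial_x^2-\partial_y^2)K(x,y)|_{y=x}}{2\rho(x)},\qquad H=-\frac12\frac{d^2}{dx^2}+V.
\end{equation}

\noindent(A.2)\quad $H$ is essentially self-adjoint on $C_0^\infty(\R)$.

\medskip
This is a condition on $K$ alone. It holds if $V(x)\ge-C(1+x^2)$ \cite[Theorem X.38]{RS}.

\begin{thm}\label{th:2}
Let $d=1$ and assume {\rm(A.0)}. Suppose that $\Xi^\mu$ is determinantal with a smooth kernel $\K$. Then the following hold, after transposing $\K$ and $K$ if necessary and making a gauge transformation that depends only on time.

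\noindent{\rm(i)} $H_xK=H_yK$, and for $(s,x)\ne(t,y)$,
\begin{equation}\label{heat}
(\partial_s+H_x)\K(s,x;t,y)=0,\qquad(\partial_t-H_y)\K(s,x;t,y)=0.
\end{equation}
As distributions in $(x,y)$, $\K(s,x;t,y)$ tends to $K(x,y)$ as $t\downarrow s$, and to $K(x,y)-\delta(x-y)$ as $s\downarrow t$.

\noindent{\rm(ii)} If moreover $\K$ is bounded and {\rm(A.2)} holds, then $\K$ is given by \eqref{ext}, and for some $\lambda\in\R$,
\begin{equation}\label{fermi}
{\bf 1}_{(-\infty,\lambda)}(H)\le K\le{\bf 1}_{(-\infty,\lambda]}(H).
\end{equation}
\end{thm}

Under (A.2) the eigenvalues of $H$ are simple. Hence the two sides of \eqref{fermi} differ by at most one mode.

\begin{cor}\label{c:3}
Let $d\ge1$, and let $K(x,y)=k(x-y)$ satisfy {\rm(A.0)}. Then $\Xi^\mu$ is determinantal with a smooth bounded kernel if and only if $d=1$ and $\mu$ is a sine field of some density.
\end{cor}

\noindent{\em Proof}. The operator $K$ has infinite rank, so Theorem \ref{th:1} excludes $d\ge2$. For $d=1$ the normalizing phase is linear, and \eqref{V} gives $V'=0$. Thus (A.2) holds, and \eqref{fermi} makes $K$ a sine kernel. For the converse, \cite[Theorem 2.2]{OT16} states that the diffusions $\Xi^\mu$ of the sine and Airy fields are determinantal with the kernels \eqref{ext}. Other densities follow by Brownian scaling. \qed

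\begin{thm}\label{th:4}
Let $d=1$, and let
\[
K(x,y)=\frac{A(x)B(y)-B(x)A(y)}{x-y}
\]
with real smooth $A,B$. Suppose that $K$ has infinite rank and satisfies {\rm(A.0)} and {\rm(A.2)}. Then $\Xi^\mu$ is determinantal with a smooth bounded kernel if and only if $\mu$ is an affine image of the sine field or of the Airy field.
\end{thm}

\section{Proof of Theorem \ref{th:1}.}

We begin with the algebraic part. Consider six indices, divided into three ordered pairs $I_0,I_1,I_2$, which we call layers. For $u,v$ in different layers let $p_{uv}=p_{vu}>0$ be given. Put $\Delta_{kl}=\det[p_{uv}]_{u\in I_k,v\in I_l}$. We write $a\sim b$ for $a/b\to1$.

\begin{lem}\label{l:41}
Suppose that the twelve numbers $\log p_{uv}$ are linearly independent over $\mathbb{Q}$, and that $\Delta_{01}\Delta_{12}\Delta_{02}<0$. Consider a sequence of numbers $\delta\downarrow0$ and of complex $6\times6$ matrices $M$ whose principal minors $m_S$ are nonnegative. Assume:

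\noindent{\rm(a)} $m_u\sim\delta$ for all $u$; $m_{uv}\sim\delta p_{uv}$ for $u,v$ in different layers; and $m_{uvw}\sim\delta p_{uv}p_{vw}$ for $(u,v,w)\in I_0\times I_1\times I_2$.

\noindent{\rm(b)} $m_S=o(\delta^2)$ if $S$ is a layer, or a layer together with one more index.

\noindent Then $m_{I_0\cup I_2}=o(\delta^3)$.
\end{lem}

\noindent{\em Proof}. We may pass to subsequences, transpose $M$, and conjugate it by diagonal matrices. The minors of order one and two give $M_{uu}\sim\delta$ and
\begin{equation}\label{two}
M_{uv}M_{vu}\sim-\delta p_{uv}\quad\text{for $u,v$ in different layers}.
\end{equation}
For a layer $\{u,u'\}$ they give $M_{uu'}M_{u'u}\sim\delta^2$. After a conjugation, $M_{uu'}\sim M_{u'u}\sim\delta$ in each layer.

Let $\{u,u'\}$ and $\{v,v'\}$ be two layers. Put $c=M_{uu'}M_{u'v}M_{vu}$, and let $c'$ be the product along the reversed cycle. Expanding $m_{uu'v}=o(\delta^2)$, and using \eqref{two}, we get
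\[
c+c'\sim-\delta^2(p_{uv}+p_{u'v}),\qquad cc'\sim\delta^4p_{uv}p_{u'v}.
\]
So $c\sim-\delta^2p_{uv}$ or $c\sim-\delta^2p_{u'v}$. Also $c\sim-\delta^2p_{uv}M_{u'v}/M_{uv}$. Therefore
\[
M_{u'v}/M_{uv}\to(p_{u'v}/p_{uv})^\sigma\quad\text{with }\sigma\in\{0,1\}.
\]
The same argument applies to the other column and to the two rows of this $2\times2$ block. Compute $M_{u'v'}/M_{uv}$ through $M_{u'v}$ and through $M_{uv'}$. The independence of the logarithms shows that the four exponents $\sigma$ agree. Thus each off-diagonal block of $M$ is asymptotically a scalar multiple of $[1]$ or of $[p_{uv}]$.

For $(u,v,w)\in I_0\times I_1\times I_2$, now put $c=M_{uv}M_{vw}M_{wu}$, with $c'$ the reversed product. By (a) and \eqref{two},
\[
c+c'\sim\delta p_{uv}p_{vw},\qquad cc'\sim-\delta^3p_{uv}p_{vw}p_{uw}.
\]
So one of $c,c'$ is $\sim\delta p_{uv}p_{vw}$, and the other is $\sim-\delta^2p_{uw}$. The values of $c$ for the eight triples have bounded ratios. After a transposition, $c\sim-\delta^2p_{uw}$ for all of them. By independence again, the blocks $(I_0,I_1)$ and $(I_1,I_2)$ are asymptotically multiples of $[1]$. Conjugate by a diagonal matrix that is constant on each layer, so that their entries are $\sim\delta$. Then, by \eqref{two} and the value of $c$, for $u\in I_k$ and $v\in I_l$,
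\[
M_{uv}\sim\delta\quad(k\le l),\qquad M_{uv}\to-p_{uv}\quad(k>l).
\]

Let $D$ be the determinant of the block $(I_0,I_2)$. Expand $m_{I_0\cup I_2}$ and $\det M$ along the two rows $I_0$. Every $2\times2$ minor of these rows is $o(\delta^2)$. Unless that minor is $D$, its complementary minor contains a column from $I_2$, and is therefore $O(\delta)$. Hence
\[
m_{I_0\cup I_2}=D(\Delta_{02}+o(1))+o(\delta^3),\qquad
\det M=D(\Delta_{01}\Delta_{12}+o(1))+o(\delta^3).
\]
Both left-hand sides are nonnegative, while $\Delta_{01}\Delta_{12}/\Delta_{02}<0$. The claim follows. \qed

We next verify (a) and (b). Let $\Xi$ satisfy (A.1) and be determinantal. Fix $a\in\R^d$. Let $\Xi_\ep(t)$ be the image of $\Xi(\ep^2t)$ under $x\mapsto(x-a)/\ep$, and let $m_\ep$ denote its correlation functions.

\begin{lem}\label{l:42}
As $\ep\to0$, the following hold.

\noindent{\rm(i)} For $0\le t_1<\dots<t_k\le1$, locally in $L^1$,
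\[
\ep^{-d}m_\ep(t_1,x_1;\dots;t_k,x_k)\to\rho(a)\prod_{l<k}p_{t_{l+1}-t_l}(x_{l+1}-x_l).
\]

\noindent{\rm(ii)} The correlation function of two points at the same time, with or without a third point at another time, is $O(\ep^{2d+2})$ locally in $L^1$.

\noindent{\rm(iii)} Let $m_\ep^t(x;y)$ be the correlation function of $x=(x_1,x_2)$ at time $0$ and $y=(y_1,y_2)$ at time $t$. If $q_a\ne0$, there is $t\in(0,1]$ such that $\ep^{-2d-2}m_\ep^t$ does not tend to $0$ a.e.\ along any sequence $\ep\to0$.
\end{lem}

\noindent{\em Proof}. Let $b^\ep$ be the drift of $\Xi_\ep$, which is $\ep$ times the original drift. At any fixed time put
\[
N_r^{[n]}=\Xi_\ep^{[n]}(S_r^n),\qquad N_r=N_r^{[1]},\qquad D_r^{[n]}=\int_{S_r^n}|b^\ep(x_1)|\,d\Xi_\ep^{[n]}.
\]
For $\ep r\le1$, \eqref{rep} and \eqref{en} give
\begin{equation}\label{mom}
\E N_r^k\le C_k(\ep r)^d,\qquad\|N_r^{[2]}\|_2\le C(\ep r)^{d+1},\qquad\|D_r^{[n]}\|_2\le C\ep(\ep r)^{nd/2}.
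\end{equation}
Since $N_r\le1+N_r^{[2]}$, claim (ii) follows from \eqref{rep}, \eqref{mom} and the Cauchy--Schwarz inequality.

Let $n\in\{1,2\}$, $t\le1$, $R\ge1$ and $r'=r+R+1$. Take a cutoff $\chi$ supported in $S_{r'}^n$ and equal to $1$ on $S_{r+R}^n$, with derivatives bounded uniformly in $r,R$. Let $Y(dw)$ be a random measure of total mass $|Y|$, determined by the past up to time $s$. Let $f(w,x)$ be smooth, with $|f|\le1$, and supported in $x\in S_r^n$. We claim that
\begin{multline}\label{duh}
\Bigl|\E\int Y(dw)\bigl\{\la f(w,\cdot),\Xi_\ep(s+t)^{[n]}\ra-\la\chi P_tf(w,\cdot),\Xi_\ep(s)^{[n]}\ra\bigr\}\Bigr|\\
\le C\sqrt t\,\bigl\||Y|\bigr\|_2\Bigl(e^{-cR^2}\|N_{r'}^{[n]}\|_2+\sup\|D_{r'}^{[n]}\|_2\Bigr),
\end{multline}
the supremum being over time. Indeed, apply (A.1) to $g_u=\chi P_{t-u}f(w,\cdot)$, $0\le u\le t$. We have $|(\partial_u+\frac12\Delta)g_u|\le Ce^{-cR^2}$ and $|\nabla g_u|\le C(t-u)^{-1/2}$, and \eqref{duh} follows. Taking the supremum over $f$ turns \eqref{duh} into an $L^1$ bound.

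We prove (i) by induction on $k$, the case $k=1$ being clear. Take $n=1$, $s=t_{k-1}$, $t=t_k-t_{k-1}$ and $R=\log(1/\ep)$. Let $Y$ be the restriction of $\bigotimes_{l<k}\Xi_\ep(t_l)$ to $S_r^{k-1}$. By H\"older's inequality $\||Y|\|_2\le C\ep^{d/2}$, so the right-hand side of \eqref{duh} is $o(\ep^d)$. In the second term on the left, the particle $x_{k-1}$ itself contributes $\E\int Y(dw)P_tf(w,\cdot)(x_{k-1})$. The other particles contribute $O(\|N_{r'}^{[2]}\|_2)=o(\ep^d)$. This proves (i).

For (iii) take $n=2$, $s=0$ and $r=R=1$. Let $Y$ be the restriction of $\Xi_\ep(0)^{[2]}$ to $S_1^2$. The right-hand side of \eqref{duh} is at most $C\sqrt t\,\ep^{2d+2}$. In the second term on the left, the contributions involving three or more particles are $O(\ep^{3d+2})$. By \eqref{rep},
\[
\limsup_{\ep\to0}\|\ep^{-2d-2}m_\ep^t-h_t\|_{L^1(S_1^4)}\le C\sqrt t,
\]
where
\[
h_t(x;y)=q_a(x_1-x_2)\{p_t(x_1-y_1)p_t(x_2-y_2)+p_t(x_1-y_2)p_t(x_2-y_1)\}.
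\]
The norm of $h_t$ has a positive limit as $t\to0$. Fix $t$ for which it exceeds $C\sqrt t$. Fatou's lemma gives (iii). \qed

\noindent{\bf Proof of Theorem \ref{th:1}}. Suppose that $q_a=0$ for all $a$. Then all first derivatives of $e$ are parallel to $e$. Since $e$ never vanishes, the line $\mathbb{C}e(x)$ is constant, and $K$ has rank one. So we can fix $a$ with $q_a\ne0$, and then $t$ as in Lemma \ref{l:42} (iii).

Place the layers $I_0,I_1,I_2$ at the times $0,t/2,t$ of $\Xi_\ep$, with positions $(x_1,x_2)$, $(w_1,w_2)$, $(y_1,y_2)$. Let $M$ be $\ep^d$ times the matrix of $\K$ at the corresponding six points of the original space-time. Let $\delta=\ep^d\rho(a)$, and let $p_{uv}$ be the heat kernels between the rescaled points.

By Lemma \ref{l:42} (i) and (ii), there is a sequence $\ep\to0$ along which, for a.e.\ choice of the positions, the principal minors of $M$ are nonnegative and satisfy (a) and (b). A nontrivial rational combination of the $\log p_{uv}$ is a nonconstant polynomial in the positions. So the independence condition also holds a.e.

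Put $x=x_1-x_2$, $w=w_1-w_2$ and $y=y_1-y_2$. The determinants $\Delta_{01}$, $\Delta_{12}$, $\Delta_{02}$ have the signs of $x\cdot w$, $w\cdot y$, $x\cdot y$. Since $d\ge2$, for a.e.\ $(x,y)$ the vectors $x,y$ are linearly independent and not orthogonal. There is then a nonempty open set of $w$ on which $(x\cdot w)(w\cdot y)(x\cdot y)<0$. By Lemma \ref{l:41} and Fubini's theorem, $m_\ep^t=o(\ep^{3d})$ a.e. As $3d\ge2d+2$, this contradicts Lemma \ref{l:42} (iii). \qed

\section{Proof of Theorem \ref{th:2}.}

In this section $d=1$, $\Xi=\Xi^\mu$, and $\K$ is smooth. For $z=(t,x)$ and $z'=(t+h,y)$ with $h>0$, we put
\[
\alpha=\K(z,z'),\qquad\beta=\K(z',z).
\]
For a finite set $W$ of space-time points, let $\K_W$ be the matrix of $\K$ on $W$. Let $\K(z,W)$ and $\K(W,z)$ be the corresponding row and column, and set
\[
D_W(z,z')=-\K(z,W)\adj(\K_W)\K(W,z').
\]
This function is smooth for $z,z'\notin W$, also across $z=z'$. Expanding the determinants, we have
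\begin{align}
\rho(W,z)-\rho(W)\rho(z)&=D_W(z,z),\label{D1}\\
\rho(W,z,z')-\rho(W)\rho(z,z')&=-\alpha D_W(z',z)-\beta D_W(z,z')+Q_W(z,z'),\label{D2}
\end{align}
where $Q_W$ is smooth in the same region.

\begin{lem}\label{l:51}
Locally uniformly in $(t,x)$, and for small $h$ and $|x-y|$, we have $|\alpha|+|\beta|\le C(1+p_h(x-y))$. After transposing $\K$ if necessary, for every $R$ and as $h\to0$,
\begin{equation}\label{ab}
\alpha=\rho(x)+O(\sqrt h),\qquad\beta=-p_h(x-y)+O(1)\qquad\text{for }|x-y|\le R\sqrt h .
\end{equation}
\end{lem}

\noindent{\em Proof}. Let $I$ be a short interval and $\chi\in C_0^\infty$ a cutoff equal to $1$ near $I$. We can choose them, and $0\le g\in C_0^\infty$ supported away from $\chi$, so that $c(x)=\int g(w)|K(x,w)|^2dw$ is positive on $I$. Let $G=1$ or $G=\la g,\xi\ra-\E\la g,\xi\ra$. On the support of $\chi$, the density $n_G(x)$ of $\E[G\,\xi(dx)]$ is $\rho(x)$ or $-c(x)$, respectively.

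Let $\phi$ be a smooth probability density on $I$, and put $F_s=G\la\chi P_s\phi,\xi\ra$. By Lemma \ref{l:21}, uniformly in $\phi$ and for $s\le1$,
\[
\|F_s\|_2\le Cs^{-1/4},\qquad\|(L-\partial_s)F_s\|_2\le C\|P_s\phi\|_{H^1}\le Cs^{-3/4}.
\]
Duhamel's formula gives $T_sF_0=F_s+O(s^{1/4})$ in $L^2(\mu)$. For a second such density $\psi$, the symmetry of $T_{h/2}$ now gives
\[
\E[F_0\,T_h\la\psi,\cdot\ra]=\E[F_{h/2}\la\chi P_{h/2}\psi,\xi\ra]+O(1)=\int n_G\,\chi^2(P_{h/2}\phi)(P_{h/2}\psi)\,dx+O(1).
\]
Let $\phi\to\delta_x$ and $\psi\to\delta_y$. The last integral becomes $n_G(x)p_h(x-y)+O(1)$. Using \eqref{D2} for the second choice of $G$, we obtain, uniformly for $x,y\in I$,
\[
\alpha\beta=-\rho(x)p_h(x-y)+O(1),\qquad c_1\alpha+c_2\beta=-c(x)p_h(x-y)+O(1),
\]
where $c_1,c_2=c(x)+O(|x-y|+h)$.

These are the product and, up to the factors $c_i$, the sum of the roots of a quadratic equation. They give the first claim. They also show that \eqref{ab} holds at each point either as stated or with $\alpha$ and $\beta$ exchanged. By continuity and connectedness, the same alternative holds everywhere. \qed

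From now on we assume \eqref{ab}. Put $\partial^\pm=\partial_t\pm\frac12\partial_x^2$, acting on the variable $z$.

\begin{lem}\label{l:52}
$K$ is real near the diagonal. If $z=(t,x)\notin W$ and all points of $W$ have times at most $t$, then
\begin{equation}\label{star}
\{\partial^-\K(z,W)\}\adj(\K_W)\K(W,z)+\K(z,W)\adj(\K_W)\{\partial^+\K(W,z)\}=0.
\end{equation}
\end{lem}

\noindent{\em Proof}. Let $W=\{(t_l,w_l)\}$, and let $g_l$ be smooth functions concentrated near $w_l$. Let $Y$ be $\prod_l\la g_l,\Xi(t_l)\ra$ minus its mean, and let $D$ be the integral of $D_W$ against $\prod_lg_l(w_l)dw_l$. We work on an interval $I$ around $x$, with a cutoff $\chi$ equal to $1$ near $I$. The $g_l$ belonging to a common time have disjoint supports, and those belonging to time $t$ are supported away from $\chi$.

Let $J(t,x)$ be the density of $\E[Yb(x,\Xi(t))\,\Xi(t,dx)]$. We first show that
\begin{equation}\label{cur}
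J(t,x)=\partial_2D(z,z)\quad\text{for a.e. }x\in I,
\end{equation}
where $\partial_1,\partial_2$ are the space derivatives in the first and second argument. Take $\phi\in C_0^\infty(I)$ and an odd $f\in C_0^\infty(\R)$ with $\int uf(u)p_1(u)du=1$. With $\ep=\sqrt h$, we compute in two ways
\[
I_h=\E\Bigl[Y\sum_{x\in\Xi(t)}\ \sum_{y\in\Xi(t+h)}\phi(x)f\Bigl(\frac{y-x}\ep\Bigr)\Bigr].
\]

First use \eqref{D2} and \eqref{ab}. Since $f$ is odd, the terms with $Q_W$ and $\alpha$ are $O(\ep^2)$. A Taylor expansion of $D(z,z')$ then gives
\begin{equation}\label{way1}
\ep^{-1}I_h=\int\phi(x)\{\partial_2D(z,z)+v_h(x)D(z,z)\}dx+O(\ep).
\end{equation}
Here $v_h(x)=-\ep^{-1}\int\beta f((y-x)/\ep)\,dy$. This function is bounded uniformly in $h$, and does not depend on $W$.

Next use the dynamics. For $\lambda=k/\ep$ put
\[
Z_\lambda=\sum_{y\in\xi}\chi(y)e^{i\lambda y},\qquad R_\lambda=\sum_{y\in\xi}\gamma(y,\xi)e^{i\lambda y},\qquad\gamma=\chi'+\chi b.
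\]
Then $(L+\lambda^2/2)Z_\lambda=i\lambda R_\lambda+O(1)$ in $L^2(\mu)$. Hence
\[
T_hZ_\lambda=e^{-k^2/2}Z_\lambda+i\lambda\int_0^he^{-\lambda^2(h-s)/2}\,T_sR_\lambda\,ds+O(h).
\]
For fixed $k$ we claim that $\sup_{s\le h}\|T_sR_\lambda-e^{-\lambda^2s/2}R_\lambda\|_2\to0$. Suppose first that $\gamma$ is replaced by a finite sum of terms $\psi(y)G(\xi)$, with $\psi\in C_0^\infty$ and $G\in\cC$. Then $\|(L+\lambda^2/2)R_\lambda\|_2\le C(1+|\lambda|)$, and the claim follows. Such sums approximate $\gamma$ in $L^2$ of the finite measure $\xi(I')\xi(dy)\mu(d\xi)$ on $I'\times\M$, where $I'$ is a bounded open interval containing the support of $\chi$. They therefore approximate $R_\lambda$ in $L^2(\mu)$ uniformly in $\lambda$, which proves the claim. Thus
\[
T_hZ_\lambda=e^{-k^2/2}(Z_\lambda+ik\ep R_\lambda)+o(\ep),
\]
with an error bounded by $C\ep(1+|k|)$.

Write $f$ as a Fourier integral and use the Markov property. With $f_1=P_1f$, we get
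\[
I_h=\E\Bigl[Y\sum_{x,y\in\Xi(t)}\phi(x)\Bigl\{\chi(y)f_1\Bigl(\frac{y-x}\ep\Bigr)+\ep\gamma(y,\Xi(t))f_1'\Bigl(\frac{y-x}\ep\Bigr)\Bigr\}\Bigr]+o(\ep).
\]
Since $f_1(0)=0$ and $f_1'(0)=1$, the terms with $x=y$ give $\ep\int\phi J\,dx$. Among the terms with $x\ne y$, those with $f_1$ give $O(\ep^2)$, because $f_1$ is odd and the relevant density is smooth. Those with $f_1'$ give $o(\ep)$ by dominated convergence. Comparing with \eqref{way1}, we find $J=\partial_2D+vD$, where $v$ is a weak$^*$ limit point of $v_h$. It does not depend on $W$.

To find $v$, take $W=\{(t,w)\}$. Then \eqref{ibp} and \eqref{D1} give $J=\frac12(\partial_1+\partial_2)D$. Consequently
\[
v(x)|K(x,w)|^2=-i\,{\rm Im}\{K(x,w)\partial_xK(w,x)\}
\]
for a.e.\ $x$ and all $w\ne x$. Letting $w\to x$, and using the normalization of the phase, we get $v=0$. This proves \eqref{cur}. It also shows that the argument of $K(w,\cdot)$ is constant near $w$, so $K$ is real near the diagonal.

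Now let all points of $W$ be strictly earlier than $t$. By \eqref{D1} and Lemma \ref{l:21}, the function $n(z)=D(z,z)$ satisfies $\partial_tn=\frac12\partial_x^2n-\partial_xJ$ weakly. By \eqref{cur}, this is
\[
\partial_tn=\tfrac12(\partial_1^2-\partial_2^2)D(z,z).
\]
Letting $g_l\to\delta_{w_l}$ gives \eqref{star}. Points of $W$ at time $t$ are covered by continuity. \qed

\noindent{\bf Proof of Theorem \ref{th:2} (i)}. Fix $z=(t,x)$. Choose $w_0=(t,x_0)\ne z$ with $K(x,x_0)\ne0$, and define a number $U(z)$ by $\partial^+\K(w_0,z)=U(z)\K(w_0,z)$. For $w\ne z$ of time at most $t$, put
\[
A_w=(\partial^-+U)\K(z,w),\qquad B_w=(\partial^+-U)\K(w,z).
\]
We show that $A_w=B_w=0$. The terms with $U$ cancel in \eqref{star}, so
\begin{equation}\label{star2}
A_W\adj(\K_W)\K(W,z)+\K(z,W)\adj(\K_W)B_W=0.
\end{equation}
With $W=\{w_0\}$ this gives $A_{w_0}=B_{w_0}=0$.

Let $w_h=(t-h,x)$. Equation \eqref{star2} for $\{w_h\}$ and for $\{w_0,w_h\}$ gives
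\begin{gather*}
\K(w_h,z)A_{w_h}+\K(z,w_h)B_{w_h}=0,\\
\K(w_h,w_0)\K(w_0,z)A_{w_h}+\K(z,w_0)\K(w_0,w_h)B_{w_h}=0.
\end{gather*}
As $h\to0$, both coefficients in the second equation tend to $|K(x,x_0)|^2$. By \eqref{ab}, $\K(w_h,z)$ stays bounded, while $|\K(z,w_h)|\to\infty$. Hence $A_{w_h}=B_{w_h}=0$ for small $h$.

Now apply \eqref{star2} to $W\cup\{w_h\}$. The only unbounded entry is $\K(z,w_h)$. Dividing by it and letting $h\to0$, we obtain
\begin{equation}\label{det0}
\det\begin{pmatrix}\K(z,W)&0\\ \K_W&B_W\end{pmatrix}=0
\end{equation}
for every $W$. So each of the two terms in \eqref{star2} vanishes.

Draw an arrow $w\to w'$ between points of time at most $t$ whenever $\K(w,w')\ne0$. Short horizontal steps are arrows in both directions. By \eqref{ab}, so are short vertical steps. Hence every point can be reached from $z$. Suppose that $B$ does not vanish identically. Take a shortest path $z\to w_1\to\dots\to w_k$ with $B_{w_k}\ne0$, and let $W=\{w_1,\dots,w_k\}$. The last column in \eqref{det0} then has the single nonzero entry $B_{w_k}$. Its minor is triangular, because the path has no shortcuts, and its diagonal entries are the values of $\K$ along the path. This contradicts \eqref{det0}. Thus $B=0$. The transposed argument gives $A=0$.

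The process $\Xi(-t)$ has the same law as $\Xi(t)$. Apply the above to the kernel $\K(-t,y;-s,x)$, which also satisfies \eqref{ab}. This gives the same two equations for $w$ of time at least $t$. The number $U(z)$ is the same, since $w_0$ is admitted in both cases. The definition of $U$ shows that it is smooth. We have proved \eqref{heat} with the potential $U(t,x)$ in place of $V(x)$.

Differentiating $\K(t,x;t,y)=K(x,y)$ in $t$, we get
\[
\{U(t,x)-U(t,y)\}K(x,y)=\tfrac12(\partial_x^2-\partial_y^2)K(x,y).
\]
Since $K$ is real near the diagonal, it follows that $U(t,x)=V(x)+c(t)$ with $V$ as in \eqref{V}, and that $H_xK=H_yK$. Multiplication of $\K(s,x;t,y)$ by $\exp\int_t^sc$ removes $c$.

Finally, $\alpha$ and $\beta+p_h$ tend to $K$ off the diagonal. They are locally uniformly integrable by Lemma \ref{l:51}, so they converge locally in $L^1$. This gives the two limits. \qed

\noindent{\bf Proof of Theorem \ref{th:2} (ii)}. Let $E(\cdot)$ be the spectral measure of the closure of $H$. By (i), $\la Kf,Hg\ra=\la KHf,g\ra$ on the core $C_0^\infty$. So $K$ commutes with $E$.

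Let $A_t$ and $B_t$, $t>0$, be the operators with kernels $\K(0,\cdot\,;t,\cdot)$ and $\K(t,\cdot\,;0,\cdot)$. By (i), for $f,g\in C_0^\infty$,
\[
\la g,B_tf\ra=\la g,(K-1)f\ra-\int_0^t\la Hg,B_sf\ra\,ds.
\]
By boundedness and (A.2), this extends to all $g$ in the domain of $H$. Restricting $g$ to bounded spectral subspaces, we obtain $B_t=-e^{-tH}(1-K)$. In the same way $A_t=e^{tH}K$. The initial time $0$ played no role, so \eqref{ext} holds.

For real $f\in C_0^\infty$, stationarity gives
\[
\Tr\bigl(fA_tf\,(-B_t)\bigr)={\rm Cov}\bigl(\la f,\Xi(0)\ra,\la f,\Xi(t)\ra\bigr)\le{\rm Var}\la f,\xi\ra .
\]
For $a'<a$, put $\Pi=KE([a,\infty))$ and $\Pi'=(1-K)E((-\infty,a'])$. Then $A_t\ge e^{ta}\Pi\ge0$ and $-B_t\ge e^{-ta'}\Pi'\ge0$. Letting $t\to\infty$, we get $\Tr(f\Pi f\Pi')=0$, and hence $\Pi'f\Pi=0$. Since $f$ is arbitrary, $uu'=0$ a.e.\ for all $u$ in the range of $\Pi$ and all $u'$ in the range of $\Pi'$.

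We claim that $\Pi=0$ or $\Pi'=0$. Otherwise, choose a bounded interval $J$ such that the closed range $\mathcal{N}$ of $\Pi E(J)$ is nonzero. The operator $H$ is bounded on $\mathcal{N}$ and leaves it invariant, so the functions in $\mathcal{N}$ are smooth. Let $\eta(x)\in\mathcal{N}$ represent evaluation at $x$. It satisfies the linear ordinary differential equation
\[
\eta''(x)=2(V(x)-H)\eta(x),
\]
whose coefficients are bounded operators on $\mathcal{N}$. Since $\Pi'\ne0$, $\eta$ vanishes on a set of positive measure. At an accumulation point of this set, $\eta=\eta'=0$. So $\eta\equiv0$, a contradiction.

Let $\lambda=\sup\{a:KE([a,\infty))\ne0\}$. Then $K$ vanishes on the range of $E((\lambda,\infty))$. By the claim, $K$ is the identity on the range of $E((-\infty,\lambda))$. Since $K\ne0$ and $K\ne1$, $\lambda$ is finite. This is \eqref{fermi}. \qed

\section{Proof of Theorem \ref{th:4}.}

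Sufficiency follows from \cite[Theorem 2.2]{OT16}, since an affine change of the space variable changes the time of $\Xi^\mu$ linearly. For necessity, we first show that $V$ is a polynomial. We do so by deriving a differential system for $(A,B)$ of the type studied in \cite{TW94}.

Put $u=(A,B)^{\sf T}$, $g=Hu$ and $N(x,y)=u(x)\wedge u(y)=(x-y)K(x,y)$. From $H_xK=H_yK$ we get
\begin{equation}\label{HN}
(H_x-H_y)N=-(\partial_x+\partial_y)K.
\end{equation}
Multiplying by $x-y$ and rearranging, we have
\begin{equation}\label{fe}
(xg+u')(x)\wedge u(y)+u(x)\wedge(yg+u')(y)=g(x)\wedge yu(y)+xu(x)\wedge g(y).
\end{equation}

The functions $A,B,xA,xB$ are linearly independent. Otherwise the span of $A,B$ would have a basis $\psi,x\psi$, and $K$ would have rank one. Choose linear functionals that vanish on $A,B$ and are dual to $xA,xB$. Applying them to \eqref{fe} in the variable $y$ gives $g=(xM+M_0)u$ with constant real matrices $M,M_0$. Applying them in both variables gives $\Tr M=0$. By adding a constant to $V$, we may assume $\Tr M_0=0$.

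A traceless matrix $M$ satisfies $Mu\wedge v=-u\wedge Mv$. So \eqref{fe} becomes
\[
r(x)\wedge u(y)+u(x)\wedge r(y)=0,\qquad r=u'+x^2Mu+2xM_0u .
\]
Hence $r=M_1u$ with a constant traceless matrix $M_1$. In other words,
\[
u'=\mathcal{M}u,\qquad\mathcal{M}(x)=M_1-2xM_0-x^2M.
\]
It follows that $u''=(\mathcal{M}'+\mathcal{M}^2)u=-2g-(\det\mathcal{M})u$. On the other hand $u''=-2g+2Vu$, and $u$ never vanishes because $\rho=u'\wedge u>0$. Thus $V=-\frac12\det\mathcal{M}$ is a polynomial of degree at most four.

If $V$ is cubic, or quartic with negative leading coefficient, then $H$ is in the limit circle case at one end \cite[Theorem X.9]{RS}. This contradicts (A.2). If $V\to+\infty$ at both ends, then $K$ has finite rank by \eqref{fermi}.

Suppose next that $V$ is quadratic with leading coefficient $-\omega^2/2$, $\omega>0$. Since $K$ has infinite rank, we can choose $f=\sum_ic_iK(\cdot,y_i)\ne0$ with $\sum_ic_iu(y_i)=\sum_ic_ig(y_i)=0$. By the definition of $N$ and by \eqref{HN},
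\[
xf=\sum_ic_iy_iK(\cdot,y_i),\qquad f'=-\sum_ic_i\partial_yK(\cdot,y_i).
\]
Both belong to $L^2$, because $0\le K\le1$ and $K$ is smooth. Up to an additive constant, an affine canonical transformation carries $H$ to $\omega$ times the generator of dilations. It preserves the space $\{f\in H^1:xf\in L^2\}$, which is contained in $L^1\cap L^\infty$. Therefore $|\la f,e^{itH}f\ra|\le Ce^{-\omega|t|/2}$, and the spectral measure of $f$ has a real analytic density. By \eqref{fermi} this density vanishes on a half-line. So $f=0$, a contradiction.

We conclude that $V$ is constant or linear. In both cases $H$ has no eigenvalues, and $K={\bf 1}_{(-\infty,\lambda)}(H)$ by \eqref{fermi}. After an affine change of variable, this is $K_{\sin}$ in the first case and $K_{\Ai}$ in the second. \qed

\end{document}
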